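\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cube}{\{\pm1\}^n}

\title{An Elementary Distinguisher for Negation-Limited Weak Pseudorandom Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Guo, Li, Lin, and Sun (Theory of Computing, 2024) proved that $k$-monotone functions can be told apart from random functions, given random samples, in time $\exp\big(O(n^{1/3}(k\log n)^{2/3})\big)$. Their proof rests on Fourier analysis on slices of the Boolean cube.

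We give a short, self-contained proof without Fourier analysis. It counts sign changes along a random chain and then applies the Cauchy--Schwarz inequality repeatedly. The distinguisher computes a single weighted average of $f(x)f(y)$ over pairs of samples. The argument also replaces $\log n$ by $\log(n/k)$, so exponentially secure weak pseudorandom functions need $\log n-O(1)$ negations.
\end{abstract}

\maketitle

\section{Introduction}

How many negation gates does a cryptographic primitive need? For weak pseudorandom functions, the best answer we know of comes from an attack of Chen, Guo, Li, Lin, and Sun~\cite{CGLLS}. The purpose of this paper is to obtain their theorem by elementary means. We first recall the setting.

\vspace{2ex}
\noindent\textbf{Pseudorandom functions.}
A keyed family of functions is a pseudorandom function (PRF)~\cite{GGM} if a random member looks like a truly random function to every efficient observer who may query it. A \emph{weak} PRF only has to fool observers who see its values at independent, uniformly random points.

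\vspace{2ex}
\noindent\textbf{Negation-Limited Computation.}
About $\log n$ negation gates suffice to compute any function of $n$ bits~\cite{Mar}. Circuits with fewer negations are studied through \emph{$k$-monotone} functions, the parities of $k$ monotone functions. By results of Markov~\cite{Mar} and Blais et al.~\cite{BCOST}, a circuit with $t$ negations, of any size, computes a $2^{t+1}$-monotone function.

\vspace{2ex}
\noindent\textbf{PRFs in Negation-Limited Computation.}
Guo et al.~\cite{GMOR} proved that PRFs need $\log n-O(1)$ negations. An observer who can make queries may walk up a chain of the cube and count how often the value changes. Random samples are almost never comparable, so weak PRFs call for a different attack. The learning algorithm of~\cite{BCOST} gives one that takes time $\exp\big(O(k\sqrt n\log n)\big)$, and Chen et al.~\cite{CGLLS} lowered the power of $n$ in the exponent from $1/2$ to $1/3$.

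\subsection{Our Results}
We use the following notion of security.

\begin{definition}[Weak Pseudorandom Functions]
A family $\{F_s:\{0,1\}^n\to\{0,1\}\}$, together with a distribution on the keys $s$, is \emph{$(C,\epsilon)$-secure} if every circuit $D$ of size at most $C$ satisfies
\[
\big|\Pr[D^{F_s}\text{ accepts}]-\Pr[D^{R}\text{ accepts}]\big|\le\epsilon .
\]
Here $R$ is a uniformly random function, and $D^f$ receives samples $(x,f(x))$ at independent uniform points $x$.
\end{definition}

Our goal is a simple proof of the main theorem of~\cite{CGLLS}.

\begin{theorem}[{Chen et al.~\cite[Theorem 1.3]{CGLLS}}]\label{thm:source}
For $1\le k<n$, no family of $k$-monotone functions is $\big(\exp\big(O(n^{1/3}(k\log n)^{2/3})\big),1/3\big)$-secure.
\end{theorem}

The range of $k$ is left implicit in the arXiv version of~\cite{CGLLS}, whose numbering we follow. The argument there covers $k=o(n/\log n)$. When $k=\Omega(n)$ there is time to read the whole truth table, and for $k\ge n$ the statement is false; we check both points at the end of Section~\ref{sec:dist}. The substance of Theorem~\ref{thm:source} is therefore contained in the following slightly sharper result.

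\begin{theorem}\label{thm:main}
There is a constant $\eta>0$ and an algorithm, using only uniformly random samples, with the following properties for all $1\le k\le\eta n$. It accepts each $k$-monotone function with probability at least $1-1/n$, and a uniformly random function with probability at most $2/n$. It runs in space $\poly(n)$ and time $2^{O(T)}$, where
\[
T=n^{1/3}\big(k\log(n/k)\big)^{2/3}.
\]
\end{theorem}

Since $T/n\to0$ as $n/k\to\infty$, a $(2^{\Omega(n)},1/3)$-secure weak PRF needs $\log n-O(1)$ negations. This matches the bound for PRFs, and improves on the bound $\log n-O(\log\log n)$ of~\cite{CGLLS}. As a by-product, Section~\ref{sec:discussion} proves the weaker of the two conjectures on Fourier coefficients stated in that paper. We do not revisit its second theorem, on weak learning.

\vspace{2ex}
\noindent\textbf{Our Techniques.}
Chen et al.\ use a shadow inequality of O'Donnell and Wimmer~\cite{OW} to find a slice of the cube on which $f$ has small total influence. They convert this into spectral concentration in the orthogonal basis of Filmus~\cite{Fil} and Srinivasan~\cite{Sri}. They then estimate every low-degree coefficient on every candidate slice, which requires bounds on the norms of the basis functions. We keep their insight that one should average over a window of Hamming weights, and balance the width of the window against the cost of sampling from it. We need none of the tools just listed, nor their analogues for biased product measures.

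Instead, we imitate the attack that walks up a chain. On a chain with $4k$ steps, a $k$-monotone function changes sign in at most a quarter of the steps. So $\E[f(x)f(y)]\ge1/2$ for a random step $(x,y)$ of a random chain. These two points are too strongly correlated to resemble a pair of random samples. However, one application of Cauchy--Schwarz squares both the correlation between the points and the lower bound on $\E[f(x)f(y)]$. After enough squarings, the pair can be simulated by reweighting two independent uniform samples.

The individual devices are known. The passage from a monotone coupling to noise stability by Cauchy--Schwarz appears in work on sharp thresholds by Keevash, Lifshitz, Long, and Minzer~\cite[Section III.3]{KLLM}, who follow Lifshitz~\cite{Lif} and trace the underlying operator to~\cite{ABGM,AV}. The later squarings are instances of the familiar log-convexity of noise stability, and the reweighting is ordinary importance sampling. Our contribution is the observation that these suffice for Theorem~\ref{thm:source}.

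\vspace{2ex}
\noindent\textbf{Paper Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:stab} proves a lower bound on noise stability, and Section~\ref{sec:dist} turns it into the distinguisher. Section~\ref{sec:discussion} is not needed for either theorem.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$. Norms are taken with respect to the uniform probability measure.

\subsection{Chains and $k$-monotone Functions}
We identify the domain with $\cube$, preserving the coordinatewise order, and write an output bit $b$ as $(-1)^b$. A $k$-monotone function is then a product $\prod_{i=1}^k(-1)^{g_i}$, where each $g_i:\cube\to\{0,1\}$ is monotone. Going up a chain, each factor can only move from $1$ to $-1$. This gives the one property we use.

\begin{fact}\label{fact:chain}
If $f$ is $k$-monotone and $x^0\le x^1\le\dots\le x^\ell$, then the sequence $1,f(x^0),\dots,f(x^\ell)$ changes sign at most $k$ times.
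\end{fact}

\subsection{Correlated Pairs}

\begin{definition}
Let $a,b\in(-1,1)$. Random strings $x,y\in\cube$ form an \emph{$(a,b,\rho)$-pair} if the $n$ pairs $(x_i,y_i)$ are independent and, for every $i$,
\[
\E[x_i]=a,\qquad \E[y_i]=b,\qquad \frac{\E[x_iy_i]-ab}{\sqrt{(1-a^2)(1-b^2)}}=\rho .
\]
For $\rho\in[0,1]$, the \emph{noise stability} of $f$ is $\Stab_{a,\rho}[f]=\E[f(x)f(y)]$, where $(x,y)$ is an $(a,a,\rho)$-pair.
\end{definition}

An $(a,a,\rho)$-pair exists: let $y_i$ equal $x_i$ with probability $\rho$, and be an independent copy of $x_i$ otherwise. Its law is unique, because $\Pr[x_i=s,\,y_i=t]=\frac14\E[(1+sx_i)(1+ty_i)]$ for $s,t\in\{\pm1\}$. The same identity shows that its density with respect to the uniform distribution on $\cube\times\cube$ is
\begin{equation}\label{eq:density}
w_{a,\rho}(x,y)=\prod_{i=1}^n(1+ax_i+ay_i+cx_iy_i),\qquad\text{where } c=a^2+\rho(1-a^2).
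\end{equation}
If $0\le a,\rho\le\delta<1$, then $0\le c\le2\delta$, and so
\begin{equation}\label{eq:moment}
\|w_{a,\rho}\|_2^2=(1+2a^2+c^2)^n\le e^{6\delta^2n}.
\end{equation}

\section{Stability Property of $k$-monotone Functions}\label{sec:stab}

The following lemma is the only structural result we need.

\begin{lemma}\label{lem:main}
Let $0<q<1$, let $a_j=\frac{1-q^j}{1+q^j}$, and let $m\in\{1,2,4,8,\dots\}$. Every $k$-monotone $f:\cube\to\{\pm1\}$ satisfies
\[
\frac1{4k}\sum_{j=0}^{4k-1}\Stab_{a_j,q^m}[f]\ \ge\ 4^{-m}.
\]
\end{lemma}

It comes from iterating a squaring step that is valid for all Boolean functions.

\begin{proposition}\label{prop:square}
If $(x,y)$ is an $(a,b,\rho)$-pair and $f:\cube\to\{\pm1\}$, then
\[
\Stab_{a,\rho^2}[f]\ge\big(\E[f(x)f(y)]\big)^2 .
\]
\end{proposition}

We deduce the lemma and then return to the proposition.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
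Choose $u_1,\dots,u_n\in[-1,1]$ independently and uniformly. Put $x^j_i=1$ if $u_i\le a_j$, and $x^j_i=-1$ otherwise. The $a_j$ increase, so $x^0\le x^1\le\dots\le x^{4k}$. By Fact~\ref{fact:chain}, at most $k$ of the $4k$ products $f(x^j)f(x^{j+1})$ equal $-1$. Hence the numbers
\[
s_j=\E[f(x^j)f(x^{j+1})],\qquad 0\le j<4k,
\]
have average at least $1/2$.

The bits $x^j_i$ and $x^{j+1}_i$ have means $a=a_j$ and $b=a_{j+1}$, and they differ with probability $(b-a)/2$. Their covariance is thus $1-(b-a)-ab=(1+a)(1-b)$, and the square of their correlation is
\[
\frac{1+a}{1-a}\cdot\frac{1-b}{1+b}=q^{-j}\cdot q^{j+1}=q .
\]
So $(x^j,x^{j+1})$ is an $(a_j,a_{j+1},\sqrt q)$-pair, and Proposition~\ref{prop:square} gives $\Stab_{a_j,q}[f]\ge s_j^2$. For equal means the proposition reads $\Stab_{a,\rho^2}[f]\ge\Stab_{a,\rho}[f]^2$. Applying this $\log m$ times gives $\Stab_{a_j,q^m}[f]\ge s_j^{2m}$. By convexity, the average of the $s_j^{2m}$ is at least $(1/2)^{2m}$.
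\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Given $y$, let $x'$ be a conditionally independent copy of $x$. It can be drawn one coordinate at a time, so the $n$ triples $(x_i,y_i,x_i')$ are independent. Let $X,Y,X'$ be $x_i,y_i,x_i'$ normalized to have mean $0$ and variance $1$. As $Y$ takes only two values, $\E[X\mid Y]$ is an affine function of $Y$, and $\E[X]=0$ and $\E[XY]=\rho$ force it to be $\rho Y$. Therefore $\E[XX']=\E[(\rho Y)^2]=\rho^2$, which makes $(x,x')$ an $(a,a,\rho^2)$-pair.

Let $g(y)=\E[f(x)\mid y]$. Since $f^2=1$, Cauchy--Schwarz gives
\[
\E[f(x)f(x')]=\E[g(y)^2]\ge\big(\E[g(y)f(y)]\big)^2=\big(\E[f(x)f(y)]\big)^2.\qedhere
\]
\end{proof}

\section{A Distinguisher for $k$-monotone Functions}\label{sec:dist}

The distinguisher estimates the average in Lemma~\ref{lem:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will take $\eta\le1/8$, so that $r=n/k\ge8$. Set
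\[
L=\big\lceil(r/\log r)^{1/3}\big\rceil\ge2,\qquad q=1-\frac1{4kL},
\]
and let $m$ be the least power of two with $m\ge4kL\log L$. Then $q^m\le e^{-\log L}\le1/L$, and for $j\le4k$ we have $0\le a_j\le1-q^j\le j(1-q)\le1/L$. By~\eqref{eq:moment} and the triangle inequality, the weight function
\[
w=\frac1{4k}\sum_{j=0}^{4k-1}w_{a_j,q^m}
\qquad\text{satisfies}\qquad \|w\|_2^2\le e^{6n/L^2}.
\]
We run Algorithm~\ref{alg:dist} with $N=4n\cdot16^m\cdot3^{\lceil6n/L^2\rceil}$.

\begin{algorithm}[ht]
\caption{A Distinguisher from Pairs of Samples}\label{alg:dist}
Draw $2N$ samples $(x^t,f(x^t))$ and $(y^t,f(y^t))$, for $t=1,\dots,N$\;
$Z\leftarrow\frac1N\sum_{t=1}^Nw(x^t,y^t)f(x^t)f(y^t)$\;
Accept if and only if $Z\ge4^{-m}/2$\;
\end{algorithm}

Suppose that the labels come from a fixed function, or that they are independent uniform signs. In both cases the $N$ summands are independent and have second moment $\|w\|_2^2$. Chebyshev's inequality then gives
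\begin{equation}\label{eq:cheb}
\Pr\big[\,|Z-\E[Z]|\ge4^{-m}/2\,\big]\le\frac{4\cdot16^m\,\|w\|_2^2}{N}\le\frac1n .
\end{equation}

\vspace{1ex}
\noindent\textbf{Soundness.}\quad
If the labels are independent uniform signs, then $\E[Z]=0$, and by~\eqref{eq:cheb} the algorithm accepts with probability at most $1/n$. A uniformly random function produces such labels whenever the $2N$ sample points are distinct. It is therefore accepted with probability at most $1/n+2N^2/2^n$. We check below that $N\le2^{n/4}$, which makes this at most $2/n$ because $n\ge8$.

\vspace{1ex}
\noindent\textbf{Completeness.}\quad
Let $f$ be $k$-monotone. Since $w_{a,\rho}$ is the density of an $(a,a,\rho)$-pair, Lemma~\ref{lem:main} gives
\[
\E[Z]=\frac1{4k}\sum_{j=0}^{4k-1}\Stab_{a_j,q^m}[f]\ge4^{-m}.
\]
By~\eqref{eq:cheb}, the algorithm accepts with probability at least $1-1/n$.

\vspace{1ex}
\noindent\textbf{Complexity.}\quad
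We have $T=n\big(\frac{\log r}{r}\big)^{2/3}$ and $L\le2(r/\log r)^{1/3}\le r$. Hence
\begin{equation}\label{eq:params}
n/L^2\le T\qquad\text{and}\qquad m\le8kL\log r\le16T .
\end{equation}
As $T\ge n^{1/3}$, it follows that $N=2^{O(T)}$. Since $T/n\to0$ as $r\to\infty$, a small enough constant $\eta$ ensures $N\le2^{n/4}$. Finally, $k,L,m=O(n)$. So by~\eqref{eq:density} the values of $w$ are rationals with a common denominator of $\poly(n)$ bits, and can be computed exactly in time $\poly(n)$. Keeping a running sum, the algorithm takes time $N\cdot\poly(n)=2^{O(T)}$ and space $\poly(n)$.
\end{proof}

The algorithm can be implemented by a circuit of size $2^{O(T)}$, and its advantage is at least $1-3/n>1/3$. This proves Theorem~\ref{thm:source} for $k\le\eta n$, which includes the whole range treated in~\cite{CGLLS}.

\vspace{2ex}
\noindent\textbf{The remaining values of $k$.}\quad
For $\eta n<k<n$, Theorem~\ref{thm:source} allows time $2^{O(n)}$, and brute force works. Let $A(x)$ be the largest number of sign changes, counted as in Fact~\ref{fact:chain}, on a chain ending at $x$. Write $\mathbf 1$ for the top of the cube. Draw $(n+4)2^n$ samples, which reveal the whole truth table with probability at least $1-e^{-4}$. Accept if they do and $A(\mathbf 1)<n$, a condition that dynamic programming can check and that every $k$-monotone function satisfies.

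For a random function, walk up from $-\mathbf 1$, always moving to an upper neighbor of the opposite sign. Whatever the values $f(\pm\mathbf 1)$ are, the first $n-1$ steps succeed with probability at least $1-\sum_{i=2}^n2^{-i}\ge1/2$. Three of the four choices of $f(\pm\mathbf 1)$ then supply another sign change. So the advantage is at least $\frac38(1-e^{-4})>\frac13$.

The condition $k<n$ cannot be dropped. Every $f$ is the parity of the indicators of the monotone events $A(x)\ge i$, for $1\le i\le A(\mathbf 1)$. Thus $f$ is $n$-monotone unless $A(\mathbf 1)=n+1$, which determines both values $f(\pm\mathbf 1)$. A uniformly random $n$-monotone function is therefore within statistical distance $1/4$ of a uniformly random function.

\section{Discussion and Open Problems}\label{sec:discussion}

\noindent\textbf{Low-degree Fourier coefficients.}\quad
For $f:\cube\to\{\pm1\}$, let $\hat f(S)=\E\big[f(x)\prod_{i\in S}x_i\big]$ with $x$ uniform. Conjecture~6.2 of~\cite{CGLLS}, which its authors learned from Oliveira, asserts that every $2$-monotone function has $\hat f(S)\ne0$ for some $S$ of size $o(\sqrt n)$. The weight $w$ is close to a polynomial of low degree, and this gives the conjecture with $|S|=O(n^{1/3}\log^{2/3}n)$.

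\begin{proposition}\label{prop:fourier}
If $1\le k\le\eta n$ and $f:\cube\to\{\pm1\}$ is $k$-monotone, then $\sum_{|S|\le d}\hat f(S)^2\ge2^{-O(T)}$ for some $d=O(T)$.
\end{proposition}

\begin{proof}
Keep the parameters of Section~\ref{sec:dist} and put $d=\lceil4m+2+18T\rceil$, which is $O(T)$ by~\eqref{eq:params}. Each density $w_{a_j,q^m}$ expands as $\sum_{U\subseteq[n]}\prod_{i\in U}(ax_i+ay_i+cx_iy_i)$, with $a=a_j$ and $c$ as in~\eqref{eq:density}. The terms are orthogonal, and the term of $U$ has squared norm at most $(6/L^2)^{|U|}$. Those with $|U|>d$ have total squared norm at most
\[
2^{-d}\sum_{U\subseteq[n]}(12/L^2)^{|U|}=2^{-d}(1+12/L^2)^n\le2^{-d}e^{12T}\le(4^{-m}/2)^2 .
\]
Hence $\|w-v\|_2\le4^{-m}/2$, where $v$ is the orthogonal projection of $w$ onto the polynomials of degree at most $d$ in each of $x$ and $y$. Let $h$ be the part of $f$ of degree at most $d$. For independent uniform $x$ and $y$, Lemma~\ref{lem:main} says that $\E[w(x,y)f(x)f(y)]\ge4^{-m}$. Two applications of Cauchy--Schwarz now give
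\[
\frac{4^{-m}}2\le\E[v(x,y)f(x)f(y)]=\E[v(x,y)h(x)h(y)]\le\|w\|_2\,\|h\|_2^2\le e^{3T}\sum_{|S|\le d}\hat f(S)^2 .\qedhere
\]
\end{proof}

\vspace{1ex}
\noindent\textbf{A single negation.}\quad
We do not know whether $2$-monotone functions can be distinguished from random functions in polynomial time, a question raised in~\cite{CGLLS}. Nor does Proposition~\ref{prop:fourier} reach Conjecture~6.1 of that paper, which asks for an inverse-polynomial coefficient on a set of size at most $k$. In our proof the exponent $1/3$ comes from balancing the cost $n/L^2$ of reweighting against the cost $kL\log L$ of squaring. It would be interesting to know whether some family of $2$-monotone functions forces this trade-off on every distinguisher.

\end{document}
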